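# Worst-Case Path Lengths for Autonomous Navigation Among Separated Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much longer than a straight line the route of a point vehicle may have to be in $\mathbb R^n$, among balls of radius at most one whose centers are at least $s\ge4$ apart. On long trips with a complete map, the worst-case relative excess length has order $s^{-3}$ for $n=2$, $s^{-4}/\log^2 s$ for $n=3$, and $s^{2-2n}$ for $n\ge4$. We also determine its order when the obstacles are unknown and are detected within a range $R\ge4$, for both deterministic and randomized strategies. All upper and lower bounds match up to factors depending only on $n$. The lower bounds hold for every strategy. The upper bounds assume a sensor that reports all obstacles within range, including occluded ones. They are attained by strategies with memory, rather than by continuous state feedback.

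## 1 Introduction

### 1.1 Motivation

A navigation controller should be safe, reach its destination, and take a short path. To address the last requirement, Cheniouni, Berkane and Tayebi [1] designed a feedback that passes blocking balls along tangents. Its paths are shortest when there is one obstacle, and are called quasi-optimal when there are several. In their planar simulations, replacing the map by a range sensor lengthens the paths by at most a few percent, depending on the range.

These experiments raise two questions that concern all controllers. How long a detour can obstacles of a given size and separation force? How far ahead must a vehicle see to match the guarantee available with a map? We answer both, up to constant factors, in every dimension.

### 1.2 Prior Literature

Navigation functions [3] and separating hyperplanes [4] provide safety and almost global convergence without optimizing length. Tangent controllers [1, 2] optimize individual avoidance maneuvers. The Bug algorithms [5] have length bounds in terms of obstacle perimeters, and our strategies remember the start–target line as Bug2 does. Competitive navigation among rectangles and other convex obstacles was studied in [6, 7]. From that work we borrow the adversary that places obstacles ahead of the vehicle.

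In discrete geometry, the map-based question is the permeability problem of L. Fejes Tóth [8]. For packings of unit discs, the worst asymptotic ratio of path length to distance is $2\pi/\sqrt{27}$ [8, 10]. Squares and high-dimensional balls are treated in [9, 10, 11]. These results allow the obstacles to touch. Averaging over parallel lines, a standard device in this literature, gives relative excess $O(s^{-n-1})$ in our setting (Lemma 1). We know of no better earlier bound. Flight and visibility among random obstacles are studied in [12, 13], whereas our obstacles are placed adversarially.

Two ingredients have precedents elsewhere. Isoperimetric inequalities were used in [14] to evade searchers whose moves are known in advance. Our recursive obstacle construction is in the spirit of space-filling curves and of Whitney's example [15].

### 1.3 Contributions

Put $h=R/s$. For $R\ge s$, define the following quantities.

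| | $\varepsilon_n(s)$ | $\eta_n(s,R)$ | $\xi_n(s,R)$ |
|---|---|---|---|
| $n=2$ | $s^{-3}$ | $s^{-2}h^{-2/3}$ | $s^{-3}$ |
| $n=3$ | $s^{-4}/\log^2 s$ | $s^{-2}/(h\log 2h)$ | $s^{-4}/\log^2 2h$ |
| $n\ge4$ | $s^{2-2n}$ | $s^{-2}h^{-2(n-2)/(n-1)}$ | $s^{-n-1}h^{-(n-3)/(n-1)}$ |

For $4\le R\le s$, keep $\varepsilon_n$ and put $\eta_n=1/(sR)$ and $\xi_n=1/(s^nR)$. Under Assumptions 1 and 2 below, we prove the following for long trips.

- With a map, the worst-case relative excess has order $\varepsilon_n$. The averaging bound is thus sharp in the plane. It is too large by a factor of order $\log^2s$ in dimension three, and $s^{n-3}$ in higher dimensions.
- With sensing range $R$, the best deterministic guarantee has order $\varepsilon_n+\eta_n$. This holds whether the trajectory is compared with the straight line or with the shortest safe path.
- The best randomized guarantee, relative to the straight line, has order $\varepsilon_n+\xi_n$.

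The main difficulty is the upper bound for $n=3$, which rests on Lemma 3.

### 1.4 Organization

Sections 2 and 3 give the notation and the problem. Section 4 introduces the sets used by the strategies of Section 5. Section 6 settles the map-based problem, and Section 7 the sensor-based one. Section 8 concludes. All proofs are in the Appendix.

## 2 Notations and Preliminaries

Let $n\ge2$ and $d=n-1$. We write $\mathcal B(x,r)$ for a closed Euclidean ball, $Q_k=[-k/2,k/2]^d$, $|E|$ for Lebesgue measure, and $t_\pm=\max(\pm t,0)$. Logarithms have base two. The constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $n$.

For $k\ge1$, define
$$
q(k)=\begin{cases}k^{-1},&d=1,\\ (k\log 2k)^{-2},&d=2,\\ k^{2-2d},&d\ge3,\end{cases}
\qquad H(k)=\frac{k}{\sqrt{q(k)}} .
$$
The function $H$ is increasing, $H(1)=1$ and $H(k)\ge k^d$. Direct substitution gives
$$
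\varepsilon_n\asymp q(s)/s^2,\qquad \eta_n\asymp q(H^{-1}(h))/s^2\quad(h\ge1).\tag{1}
$$

We use three standard facts [16]. Let $S\subset\mathbb R^2$ be a closed square.

**(F1)** Two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

**(F2)** If $g\ge0$ is Lipschitz on $S$ and $|\{g>0\}|\le|S|/2$, then
$$\int_Sg\le C\,|\{g>0\}|^{1/2}\int_S\|\nabla g\|.$$
This follows from Cauchy–Schwarz and the Sobolev–Poincaré inequality $\|g-\bar g\|_{L^2}\le C\|\nabla g\|_{L^1}$, where $\bar g$ is the mean of $g$.

**(F3)** If $f$ is Lipschitz on $S$, the Hopf–Lax function $V(\tau,v)=\min_{w\in S}\{f(w)+\|v-w\|^2/\tau\}$ is Lipschitz and nonincreasing in $\tau$. It satisfies $\partial_\tau V+\|\nabla V\|^2/4\le0$ almost everywhere.

## 3 Problem Formulation

A vehicle with dynamics $\dot x=u$ moves in the free space $\mathcal F=\mathbb R^n\setminus\bigcup_i\operatorname{int}\mathcal O_i$. The obstacles are finitely many balls $\mathcal O_i=\mathcal B(c_i,r_i)$.

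**Assumption 1.** The radii satisfy $0<r_i\le1$, and $\|c_i-c_j\|\ge s\ge4$ for $i\ne j$.

**Assumption 2.** The sensor has range $R\ge4$. At position $x$ it reports the center and radius of every obstacle that meets $\mathcal B(x,R)$, whether or not that obstacle is occluded.

The case $R=\infty$ is that of a complete map. The vehicle knows $s$, $R$, its position, its start $x_0\in\mathcal F$ and its destination $x_d\in\mathcal F$. Let $D=\|x_d-x_0\|$, and let $d_{\mathcal F}(x_0,x_d)$ be the length of a shortest path in $\mathcal F$.

A *deterministic strategy* is a measurable rule that steers the vehicle to $x_d$ within $\mathcal F$, using these data and the reports received so far. Hence adding obstacles that would not have been detected up to some instant leaves the trajectory unchanged up to that instant. A *randomized strategy* is a random choice of a deterministic strategy, made independently of the world.

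Our objective is to determine
$$
E(s,R)=\inf_{\text{deterministic strategies}}\ \limsup_{D\to\infty}\ \sup\Big(\frac{\text{trajectory length}}{D}-1\Big),
$$
where the supremum is over worlds satisfying Assumption 1 and endpoints at distance $D$. We also consider two variants:

- $E^{\rm c}(s,R)$ has $d_{\mathcal F}(x_0,x_d)$ in the denominator. Thus $1+E^{\rm c}$ is the best asymptotic competitive ratio.
- $E^{\rm r}(s,R)$ keeps the denominator $D$, allows randomized strategies and uses expected length.

## 4 Sets Definition and Obstacles Classification

Choose orthonormal coordinates $x=(z,y)\in\mathbb R\times\mathbb R^d$ with $x_0=(0,0)$ and $x_d=(D,0)$. Write $c_i=(z_i,y_i)$.

- The *excess* of a path is its length minus the increase of $z$ along it. It is nonnegative and additive. If $z$ increases by at most $\ell$ while $y$ changes by at least $\delta$, where $\delta\le\ell$, then
$$\text{excess}\ge\sqrt{\ell^2+\delta^2}-\ell\ge\delta^2/(3\ell).\tag{2}$$

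- The *corridor* is $\mathcal C=\{\|y\|\le s/4-1\}$. Only the *corridor obstacles*, those with $\|y_i\|\le s/4$, can meet it. We call $\tau=2z/s$ the *time*. By Assumption 1, the times $\tau_i=2z_i/s$ of corridor obstacles are at least one apart. We put $\kappa=s/(8\sqrt d)$, so that $\|y\|\le s/8$ on $Q_{2\kappa}$.

- A time is *free* if it is at least $1/2$ away from every such $\tau_i$. Every closed unit interval contains a free time. Given $L_*\ge1$, let $t_0$ be the first free time in $[0,\infty)$, and $t_{j+1}$ the first in $[t_j+L_*,\infty)$. The intervals $[t_j,t_{j+1}]$ are the *stages*. A stage has duration $L\in[L_*,2L_*]$ and contains at most $L$ of the $\tau_i$.

- Let $\varphi(v)=\min(1,(3-\|v\|)_+)$. The *action* of a piecewise affine curve $y(\tau)$ on a time interval $I$ is
$$
\mathcal A(y)=\int_I\|y'(\tau)\|^2d\tau+\sum_{\tau_i\in I}\varphi(y(\tau_i)-y_i),
$$
where the sum runs over corridor obstacles.

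A vehicle in the corridor at time $t_j$ detects every obstacle needed to determine the next two stages and their actions, provided that
$$R\ge3sL_*.\tag{3}$$

## 5 Control Design

### 5.1 Single Obstacle Maneuvers

To *skirt* a path with endpoints in $\mathcal F$, the vehicle replaces each portion inside an obstacle by a shortest arc of its boundary. This is safe, and multiplies the length of that portion by at most $\pi/2$. We use it only near $x_0$ and $x_d$. Elsewhere we use piecewise affine versions of the tangent maneuver of [1].

**Lemma 1.** For $\|y\|\le s$, let $\nu(y)$ count the obstacles with $z_i\in[0,D]$ that meet the line $\mathbb R\times\{y\}$. For each such $y$ there is a deterministic strategy with excess at most
$$C\nu(y)/\min(R,s)+Cs.$$
Moreover, $\nu(y)\lesssim1+D/s$, and the mean of $\nu$ over $\|y\|\le s$ is $\lesssim(1+D/s)s^{-d}$.

*Proof.* See the Appendix.

The next lemma turns a bound on the action into a safe path.

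**Lemma 2.** Let $s\ge24$, and let $y$ be a piecewise affine curve in $Q_{2\kappa}$ defined on a stage. The endpoints of its graph are joined by a path in $\mathcal F\cap\mathcal C$ with excess $\lesssim\mathcal A(y)/s$. This path depends only on $y$ and the corridor obstacles of the stage.

*Proof.* See the Appendix.

### 5.2 Multiple Obstacles Case

Let $d=2$. A constant curve at a random point of a square of side $a$ has expected action $O(N/a^2)$ against $N$ obstacles. The following lemma gains a factor $\log^2a$, whatever their positions.

**Lemma 3.** Let $S\subset\mathbb R^2$ be a square of side $a\ge64$, and let $f_0,f_1\ge0$ be Lipschitz on $S$. Let $b_1,\dots,b_N\in\mathbb R^2$, and let $\tau_1,\dots,\tau_N\in(0,L)$ be at least one apart. Then some piecewise affine $w:[0,L]\to S$ satisfies
$$
f_0(w(0))+\int_0^L\|w'\|^2+\sum_i\varphi(w(\tau_i)-b_i)+f_1(w(L))\le\frac{2}{a^2}\int_S(f_0+f_1)+\frac{CN}{a^2\log^2a}.
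$$

*Proof.* See the Appendix.

The proof follows the cost of reaching each point of $S$. During $t$ units of time, obstacles can raise this cost only on an area $O(t)$. By isoperimetry, the raised region has a long boundary, along which the cost then decays. This happens on about $\log a$ time scales, which gives one logarithm. Feeding the estimate back into itself gives the second.

We apply Lemma 3 in a thin tube around a random segment.

**Lemma 4.** Let $d=2$, and consider a stage of duration $L\ge64^{10}$. Let $\bar y$ be a random affine curve such that every $\bar y(\tau)$ has density at most $\mu$. There is a piecewise affine curve $y$ with the same endpoints, with $y(\tau)-\bar y(\tau)\in Q_{L^{1/10}}$, such that
$$\mathbb E\Big[\mathcal A(y)-\int\|\bar y'\|^2\Big]\lesssim\frac{\mu L}{\log^2L}.$$

*Proof.* See the Appendix.

We now return to arbitrary dimension.

**Lemma 5.** There are $\theta\in(0,1]$, $K>0$ and $k_0\ge3$, depending only on $n$, with the following property. Let $k\ge k_0$ and $L_*=\theta H(k)$. Then $L_*\ge1$, and in every stage at least $4/5$ of the pairs $(v,v')\in Q_k\times Q_k$ are joined by a curve in $Q_{2k}$ of action at most $Kk^2/H(k)$.

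*Proof.* See the Appendix.

**Definition 1.** *Gate* $j$ is the copy of $Q_k$ at time $t_j$. Points of consecutive gates are *linked* if they are joined by a curve as in Lemma 5. A point of a gate is *viable* if it is linked to more than half of the next gate.

**Algorithm 1** (parameter $k$).

1. If $D\le s$, skirt the segment to $x_d$ and stop.
2. Skirt a segment to a viable point of gate $0$.
3. Select a viable point of the next gate that is linked to the current point. Follow the path that Lemma 2 provides for the linking curve.
4. Repeat Step 3 until the plane $z=D$ is reached. Then skirt the segment to $x_d$.

### 5.3 Characterization of the generated trajectories

**Lemma 6.** If $k_0\le k\le\kappa$ and $R\ge3sH(k)$, Algorithm 1 is a well-defined deterministic strategy. Its trajectories stay in $\mathcal F$ and have length at most $(1+Cq(k)/s^2)D+Cs$.

*Proof.* See the Appendix.

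Wider gates reduce the excess but require a longer sensing range. The separation limits their width to order $s$.

## 6 Optimality Analysis

We now construct worlds in which these bounds cannot be improved. In the next two lemmas, paths are collision-free and start in $\{z\le z^*\}$. Their *entry point* is the value of $y$ when they first reach $z=z^*$.

**Lemma 7.** For every $k\ge1$ there are $N\asymp k^d$ and $b_1,\dots,b_N\in[-4k,4k]^d$ with the following property. Call the unit balls centered at
$$(z^*+(i-1)s,\ y^*+b_i),\qquad1\le i\le N,$$
the *$k$-screen at $(z^*,y^*)$*. A path whose entry point satisfies $\|y-y^*\|_\infty\le k$ gains excess $\gtrsim k^dq(k)/s$ between its first visits to $z=z^*$ and $z=z^*+Ns$.

*Proof.* See the Appendix.

A vehicle with a map could pass beside one screen. Shifted copies remove this possibility.

**Lemma 8.** There is $\ell_0\asymp s^n$ with the following property. For all $W>0$ and $(z^*,y^*)$ there is a *block of width $W$*: a finite family of unit balls satisfying Assumption 1, with centers in $z^*\le z\le z^*+\ell_0-s$. A path whose entry point satisfies $\|y-y^*\|_\infty\le W$ gains excess $\gtrsim\varepsilon_n\ell_0$ between its first visits to $z=z^*$ and $z=z^*+\ell_0$.

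*Proof.* See the Appendix.

**Theorem 1.** Let $n\ge2$ and $s\ge4$. The following statements hold.

i) In every world satisfying Assumption 1, all $x_0,x_d\in\mathcal F$ satisfy
$$d_{\mathcal F}(x_0,x_d)\le(1+C\varepsilon_n(s))D+Cs.$$

ii) For every $D\ge Cs^n$, there are a world of unit balls satisfying Assumption 1 and endpoints at distance $D$ with
$$d_{\mathcal F}(x_0,x_d)\ge(1+c\,\varepsilon_n(s))D.$$

Hence $E(s,\infty)\asymp\varepsilon_n(s)$.

*Proof.* See the Appendix.

## 7 Sensor-based navigation with a finite range

**Theorem 2.** Let $n\ge2$, $s\ge4$ and $4\le R<\infty$. Under Assumptions 1 and 2,
$$E(s,R)\asymp E^{\rm c}(s,R)\asymp\varepsilon_n(s)+\eta_n(s,R).$$

*Proof.* See the Appendix.

A deterministic vehicle therefore matches the order of the map-based guarantee exactly when $R\gtrsim sH(s)$. This critical range has order $s^{5/2}$ in the plane, $s^3\log s$ in dimension three, and $s^n$ for $n\ge4$.

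### 7.1 Randomized strategies

**Theorem 3.** Let $n\ge2$, $s\ge4$ and $4\le R<\infty$. Under Assumptions 1 and 2,
$$E^{\rm r}(s,R)\asymp\varepsilon_n(s)+\xi_n(s,R).$$

*Proof.* See the Appendix.

With randomization, range $s$ suffices in the plane. In dimension three, range $s^{1+\delta}$ with $0<\delta\le1$ comes within a factor $O(\delta^{-2})$ of the map-based guarantee. For $n\ge4$, the critical range still has order $s^n$.

### 7.2 Other obstacles and sensors

The upper bounds apply to obstacles of any shape enclosed in balls satisfying Assumption 1, provided that the sensor reports these balls and the endpoints lie outside them. The lower bounds apply to any less informative sensor, including the line-of-sight scanner of [1]. We do not claim the upper bounds for that scanner.

## 8 Conclusion

For separated balls of bounded radius and a sensor without occlusion, we have found the order of the best worst-case excess length on long trips, for every separation and range of at least four. Dimension three is critical: planning improves on the averaging bound by a squared logarithm there, by a constant at most in the plane, and by a power in higher dimensions. It remains open how occlusion changes these orders. Attaining them by continuous memoryless feedback is not addressed here.

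## Appendix

### Proof of Lemma 1

Start with the polygon through $x_0$, $(0,y)$, $(D,y)$ and $x_d$. Put $\lambda=\min(R,s)/3\ge4/3$. For each obstacle that meets the line and has $z_i\in[s,D-s]$, choose a unit vector $e$ with $\|y+e-y_i\|\ge1$. Replace the portion $|z-z_i|\le\lambda$ of the line by the polygon through $(z_i-1,y+e)$ and $(z_i+1,y+e)$.

These portions are disjoint, since the corresponding $z_i$ differ by at least $\sqrt{s^2-4}>2\lambda$. Each new piece avoids the interior of $\mathcal O_i$. It stays within $\max(\sqrt{\lambda^2+1},\sqrt5)<s-1$ of $c_i$, so it avoids the other obstacles. It adds at most $1/(\lambda-1)\le4/\lambda$ to the length, and $\mathcal O_i$ is detected before the piece begins. The parts still inside obstacles lie near the ends and have total length $O(s)$. Skirt them.

By a volume comparison, there are $O(1+D/s)$ centers with $z_i\in[0,D]$ and $\|y_i\|\le s+1$. Each contributes to $\nu$ on a set of measure $O(1)$. This gives both bounds on $\nu$. ∎

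### Proof of Lemma 2

The intervals $I_i=[\tau_i-\frac14,\tau_i+\frac14]$ are disjoint. Each lies inside or outside the stage. Obstacle $i$ occupies only times with $|\tau-\tau_i|\le2/s\le1/8$.

Call $i$ *hit* if $\|y(\tau)-y_i\|<1$ for some $\tau\in I_i$. In that case the action $\mathcal A_i$ on $I_i$ is at least one. Indeed, either $\varphi(y(\tau_i)-y_i)=1$, or $y$ moves a unit distance in time at most $1/4$.

For each hit $i$, choose $v_i$ with $\|v_i-y_i\|=1$. Redefine $y$ to equal $v_i$ for $|\tau-\tau_i|\le1/8$, and interpolate affinely on the rest of $I_i$. The values of $y$ at the ends of $I_i$ are within $2+\sqrt{\mathcal A_i}\le3\sqrt{\mathcal A_i}$ of $v_i$. The new curve $\tilde y$ therefore satisfies $\int\|\tilde y'\|^2\le144\,\mathcal A(y)$.

Since $\|\tilde y\|\le s/8+2\le s/4-1$, its graph lies in $\mathcal C$. By construction it also lies in $\mathcal F$. Its excess is
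$$\int\Big(\sqrt{s^2/4+\|\tilde y'\|^2}-s/2\Big)d\tau\le\frac1s\int\|\tilde y'\|^2d\tau.\qquad∎$$

### Proof of Lemma 3

Put $A_0=9\pi$ and $\mathcal T(v)=\{\tau_i:\|v-b_i\|<3\}$. Then
$$\int_S\operatorname{card}\mathcal T(v)\,dv\le A_0N.\tag{4}$$
If $A_0N\le a^2/2$, then $\mathcal T(v)$ is empty on at least half of $S$. A constant curve at a suitable point of that set proves the lemma. We may therefore assume $N>a^2/(2A_0)$, which gives $L>N-1\ge a$.

**Step 1: the cost-to-come.** Let $V(\tau,v)$ be the minimum of
$$f_0(w(0))+\int_0^\tau\|w'\|^2+\sum_{\tau_i\le\tau}\varphi(w(\tau_i)-b_i)$$
over piecewise affine curves in $S$ with $w(\tau)=v$. It jumps by $\varphi(v-b_i)$ at $\tau_i$ and evolves as in (F3) between these times. Thus $V(\tau,\cdot)$ is Lipschitz, and $V(\cdot,v)$ can increase only at times in $\mathcal T(v)$.

Set $m(\tau)=\int_SV(\tau,v)\,dv$ and $G=m(L)-m(0)$. By averaging $V(L,\cdot)+f_1$ over $S$, it suffices to prove
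$$G\lesssim N/\log^2a.\tag{5}$$
Since $a\lesssim N/\log^2a$, we may assume $G\ge4A_0a$. Each jump raises $m$ by at most $A_0$, so (F3) gives
$$\iint\|\nabla V\|^2\le4(A_0N-G)\le4A_0N.\tag{6}$$
Double integrals are over $[0,L]\times S$ or the indicated subset.

For an integer $1\le t\le a$, define
$$M^\pm(t)=\frac1t\int_0^{L-t}\!\!\int_S\big(V(\tau+t,v)-V(\tau,v)\big)_\pm\,dv\,d\tau .$$
Increases come only from jumps, so $M^+(t)\le A_0N$. A half-open interval of length $t$ contains at most $t$ jump times. Hence
$$M^+(t)-M^-(t)=\frac1t\int_{L-t}^Lm-\frac1t\int_0^tm\ \ge\ G-2A_0t\ \ge\ G/2.\tag{7}$$

Let $\rho(\tau,v)$ be the distance from $\tau$ to $\mathcal T(v)$, infinite if that set is empty. Put
$$\Omega_t=\{(\tau,v):t<\tau<L-t,\ \rho(\tau,v)>t\}.$$
If $(\tau,v)\in\Omega_t$, every interval of length $t$ containing $\tau$ lies in $[0,L]$ and misses $\mathcal T(v)$. For almost every $v$, the decrease of $V(\cdot,v)$ on such an interval is at least $\frac14\int\|\nabla V\|^2$. Fubini's theorem and (7) yield
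$$\iint_{\Omega_t}\|\nabla V\|^2\le4M^-(t)\le4M^+(t).\tag{8}$$

**Step 2: bisection in time.** Let $p\ge4$ be a power of four with $T=2^p\le a$. Fix $\tau\in[0,L-T]$. We define Lipschitz functions $W(t)$ on $S$, for $t-\tau\in\{0,1,\dots,T\}$, by repeated bisection. Start with
$$W(\tau)=V(\tau),\qquad W(\tau+T)=\max(V(\tau),V(\tau+T)).$$
For a dyadic subinterval $I=[l,r]$ with midpoint $t_I$, put
$$W(t_I)=\operatorname{median}\big(W(l),V(t_I),W(r)\big).$$
The increments $g_I=W(r)-W(l)$ are nonnegative. For each $0\le j\le p$,
$$\sum_{|I|=2^j}g_I=(V(\tau+T)-V(\tau))_+ .$$

At every point where $g_I>0$, we have
$$V(l)\le W(l)<W(r)\le V(r).\tag{9}$$
This holds for the initial interval. It passes to the halves because $W(t_I)>W(l)$ implies $W(t_I)\le V(t_I)$, while $W(t_I)<W(r)$ implies $W(t_I)\ge V(t_I)$.

By (9), $g_I(v)>0$ forces $\mathcal T(v)$ to meet $(l,r]$. Therefore $|\{g_I>0\}|\le A_0|I|\le a^2/2$. Define
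$$\Pi(I)=\int_{\{g_I>0\}}\big(\|\nabla W(l)\|+\|\nabla W(r)\|\big),\qquad\Pi_j=\sum_{|I|=2^j}\Pi(I).$$
By (F1), $\int\|\nabla g_I\|\le\Pi(I)$. Applying (F2) to each $g_I$ gives
$$\int_S(V(\tau+T)-V(\tau))_+\lesssim2^{j/2}\,\Pi_j\qquad(0\le j\le p).\tag{10}$$

Let $\Gamma(t,v)$ be the difference between the first element of $\mathcal T(v)$ in $(t,L)$ and the last one in $(0,t]$. Put $\Gamma=\infty$ if either is missing.

Let $I',I''$ be the halves of $I$. Where exactly one of $g_{I'},g_{I''}$ is positive, $W(t_I)$ equals $W(r)$ or $W(l)$. By (F1), these points contribute equally to $\Pi(I')+\Pi(I'')$ and to $\Pi(I)$. Where both are positive, $W(t_I)=V(t_I)$, and (9) gives $\Gamma(t_I,v)\le|I|$. Thus
$$\Pi(I')+\Pi(I'')\le\Pi(I)+2\int_{\{\Gamma(t_I,\cdot)\le|I|\}}\|\nabla V(t_I)\|.$$
Let $X_i$ be the sum of the last integral over $|I|=2^i$. Then $\Pi_j\le\Pi_p+2\sum_{j<i\le p}X_i$. Summing (10) over $p/2\le j\le p$ gives
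$$p\int_S(V(\tau+T)-V(\tau))_+\lesssim2^{p/2}\Pi_p+\sum_{p/2<i\le p}2^{i/2}X_i.\tag{11}$$

**Step 3: averaging.** Integrate (11) over $\tau\in[0,L-T]$ and divide by $T$. The sum $X_i$ has $T/2^i$ terms. The integral $\Pi_p$ involves only $\nabla V(\tau)$ and $\nabla V(\tau+T)$, at points where $\rho\le T$. We obtain
$$pM^+(T)\lesssim\iint\omega\,\|\nabla V\|,\qquad
\omega=T^{-1/2}\mathbf 1_{\{\rho\le T\}}+\sum_{p/2<i\le p}2^{-i/2}\mathbf 1_{\{\Gamma\le2^i\}}.\tag{12}$$

The weight $\omega$ vanishes where $\mathcal T(v)$ is empty, and it satisfies
$$\omega\lesssim T^{-1/4},\qquad\omega^2\lesssim T^{-1}\mathbf 1_{\{\rho\le T\}}+1/\Gamma.$$
For fixed $v$, each gap between consecutive elements of $\mathcal T(v)$ contributes one to $\int d\tau/\Gamma$. Also $\int T^{-1}\mathbf 1_{\{\rho\le T\}}d\tau\le2\operatorname{card}\mathcal T(v)$. Hence (4) gives $\iint\omega^2\lesssim N$.

Take $t=T^{1/4}$. By (4), the set $\{\omega>0\}\setminus\Omega_t$ has measure at most $4tA_0N$. The integral of $\omega^2$ over it is therefore $\lesssim NT^{-1/4}$. Apply Cauchy–Schwarz in (12), using (8) on $\Omega_t$ and (6) on its complement:
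$$pM^+(2^p)\lesssim\sqrt{N\,M^+(2^{p/4})}+N2^{-p/8}.\tag{13}$$

**Step 4: iteration.** Put $\alpha_p=p^2M^+(2^p)/N$. Then $\alpha_1\le A_0$, and (13) gives
$$\alpha_p\le C\big(\sqrt{\alpha_{p/4}}+1\big).$$
Choose an absolute constant $B\ge A_0$ with $C(\sqrt B+1)\le B$. By induction, $\alpha_p\le B$ for every power of four with $2^p\le a$. The largest such $p$ exceeds $(\log a)/4$. Now (7) gives $G\le2BN/p^2$, which is (5). ∎

### Proof of Lemma 4

Shift the stage to $[0,L]$. Put $a=L^{1/10}$, $S=Q_a$ and $b_i=y_i-\bar y(\tau_i)$. We seek $y=\bar y+w$, where $w$ takes values in $S$ and vanishes at both ends. Since $\bar y'$ is constant,
$$\mathcal A(y)-\int\|\bar y'\|^2=\int\|w'\|^2+\sum_i\varphi(w(\tau_i)-b_i).\tag{14}$$
Only indices for which $\mathcal B(b_i,3)$ meets $S$ matter. Their number $N$ satisfies $\mathbb EN\lesssim\mu a^2L$. If $N=0$, take $w=0$.

Otherwise, let $f_0(v)$ be the right side of (14) for the affine curve from $0$ to $v$ on $[0,\sqrt L]$. Define $f_1(v)$ likewise for the affine curve from $v$ to $0$ on $[L-\sqrt L,L]$. Both functions are Lipschitz. Apply Lemma 3 on the remaining interval.

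The derivative terms of $f_0+f_1$ total at most $a^2/\sqrt L\le Na^2/\sqrt L$. There are $O(\sqrt L)$ obstacle times in the two end intervals. For fixed $v$, each contributes at most $9\pi\mu$ in expectation. The expectation of (14) is thus
$$\lesssim\mu L\Big(\frac{a^4}{\sqrt L}+\frac1{\sqrt L}+\frac1{\log^2a}\Big)\lesssim\frac{\mu L}{\log^2L}.\qquad∎$$

### Proof of Lemma 5

Let $L$ be the duration of the stage. Choose $v,v'$ independently and uniformly in $Q_k$, and let $\bar y$ be the affine curve joining them. Then $\int\|\bar y'\|^2\le dk^2/L$. Each $\bar y(\tau)$ has density at most $(2/k)^d$, because one of its two interpolation coefficients is at least $1/2$.

- If $d=1$, take $\theta=1$. Then $\mathbb E\mathcal A(\bar y)\lesssim k^2/L+L/k\asymp k^2/H(k)$. Apply Markov's inequality.
- If $d=2$, take $\theta=1$. For large $k$, Lemma 4 gives a curve in $Q_{2k}$ with expected action $\lesssim k^2/L+L/(k^2\log^2L)\asymp k^2/H(k)$. Apply Markov's inequality again.
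- If $d\ge3$, the probability that some $\varphi(\bar y(\tau_i)-y_i)$ is positive is $\lesssim L/k^d\le2\theta$. Choose $\theta$ so that this probability is at most $1/5$. On the complementary event, $\mathcal A(\bar y)\le dk^2/(\theta H(k))$.

Finally, enlarge $k_0$ so that $\theta H(k_0)\ge1$. ∎

### Proof of Lemma 6

The linked pairs form a closed set, since the minimum action is continuous in the endpoints. A nonviable point fails to be linked to at least half of the next gate. By Lemma 5, at most $2/5$ of each gate is nonviable. Every viable point is therefore linked to a viable point.

Selecting that point uses two stages, which are known by (3). The data for Step 2 are likewise within range of $x_0$. Since $\kappa\ge3$, we have $s\ge24$, and Lemma 2 gives safety.

At most $1+2D/(sL_*)$ stages are used. Each has excess $\lesssim k^2/(sH(k))$, also when it is interrupted at $z=D$. The initial and final segments have length $O(s)$. The claim follows from $k^2/H(k)^2=q(k)$. ∎

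### Proof of Lemma 7

Put $a_0=1/(2\sqrt d)$, and let $J$ be the least integer with $2^{J-1}a_0\ge k$. Set $N=2^{dJ}$ and
$$\sqrt\Delta=a_0\Big(2^{1+d/2}\sum_{j=0}^{J-1}2^{j(d-2)/2}\Big)^{-1}.$$
The sum has order $1$, $\log2k$ or $k^{(d-2)/2}$, according as $d=1$, $d=2$ or $d\ge3$. Thus $\Delta\asymp k^dq(k)$, and $\Delta\le1$. Define
$$w_j=\sqrt{\Delta\,2^{d(j+1)}},\qquad a_{j+1}=2(a_j-w_j).$$
Since $\sum_{j<J}2^{-j}w_j=a_0/2$, we have $2^{j-1}a_0\le a_j\le2^ja_0$ for $j\le J$.

Let $\Lambda_0$ be the list consisting of the origin. Let $\Lambda_{j+1}$ be the concatenation of the $2^d$ translates of $\Lambda_j$ by the vectors in $\{\pm a_{j+1}/2\}^d$. The entries of $\Lambda_J$ have sup norm at most $2^Ja_0\le4k$.

*Claim.* Suppose that $v_1,\dots,v_{2^{dj}}$ satisfy $\|v_1\|_\infty\le a_j$ and $\sum\|v_{i+1}-v_i\|^2\le\Delta$. Then, for some $i$, the point $v_i$ is at distance less than one from the $i$th entry of $\Lambda_j$.

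For $j=0$, we have $\|v_1\|\le1/2$. For the step from $j$ to $j+1$, Cauchy–Schwarz puts every $v_i$ within $w_j$ of $v_1$. The point $v_1$ is within sup distance $a_{j+1}/2=a_j-w_j$ of one of the translation vectors. When the corresponding sublist begins, the sequence is therefore within sup distance $a_j$ of that vector. The induction hypothesis proves the claim.

Take $(b_i)=\Lambda_J$. Let $y^*+v_i$ be the lateral position of the path at its first visit to $z=z^*+(i-1)s$. Then $\|v_1\|_\infty\le k\le a_J$, and safety gives $\|v_i-b_i\|\ge1$ for all $i$. By the claim, $\sum\|v_{i+1}-v_i\|^2>\Delta$. By (2), the excess is at least
$$\frac1{3s}\sum_i\min(1,\|v_{i+1}-v_i\|^2)\ge\frac\Delta{3s}.\qquad∎$$

### Proof of Lemma 8

Take $k=s$ in Lemma 7, and put $\ell_0=10^dNs$. Number the residue classes of $\mathbb Z^d$ modulo $10$ from $0$ to $10^d-1$. For each $v$ in class $j$ with $\|sv\|_\infty\le W+s$, place an $s$-screen at $(z^*+jNs,\ y^*+sv)$. Centers in different planes are at least $s$ apart. Centers in the same plane are at least $10s-8s$ apart.

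The entry point is within sup distance $s/2$ of one of the points $y^*+sv$. If the path enters the corresponding screen within sup distance $s$ of that point, it gains excess $\gtrsim s^{d-1}q(s)$. Otherwise it has moved laterally by at least $s/2$. By (2), it then gains
$$\gtrsim s^2/\ell_0\asymp s^{1-d}\ge s^{d-1}q(s).$$
Finally, $s^{d-1}q(s)\asymp\varepsilon_n\ell_0$ by (1). ∎

### Proof of Theorem 1

For i), apply Lemma 6 with $k=\kappa$ and $R=\infty$ when $\kappa\ge k_0$. Otherwise $s$ is bounded in terms of $n$, and Lemma 1 suffices.

For ii), place $\lfloor(D-s)/\ell_0\rfloor$ consecutive blocks of width $2D$, with $y^*=0$, starting at $z=s$. Lemma 8 applies to every block along any path of length at most $2D$. Such a path has excess $\gtrsim\varepsilon_nD$. A longer path has excess greater than $D$. ∎

### Proof of Theorem 2

*Upper bound.* If $\kappa\ge k_0$ and $h\ge3H(k_0)$, apply Lemma 6 with $k=\min(\kappa,H^{-1}(h/3))$, and use (1). Otherwise $s$ or $h$ is bounded in terms of $n$. Lemma 1 with $y=0$ then gives
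$$E\lesssim1/(s\min(R,s))\lesssim\varepsilon_n+\eta_n.$$
Also $E^{\rm c}\le E$, since $d_{\mathcal F}\ge D$.

*Lower bound.* Fix a deterministic strategy. We build the world in $\lfloor D/\ell\rfloor$ rounds, where $\ell$ is specified below. Round $j$ begins when the vehicle first reaches $z=j\ell$. Let $y^*$ be its lateral position at that instant. We then add unit balls with centers in
$$z^*\le z\le(j+1)\ell-s,\qquad z^*=j\ell+R+2.$$
None of them would have been detected so far, so the past trajectory is unchanged. Balls from different rounds respect Assumption 1. There are three constructions.

**Case 1: the term $\eta_n$ for $R\le s$.** Take $\ell=R+2+s$, and add one ball centered at $(z^*,y^*)$. By (2), the vehicle gains excess $\gtrsim1/R\asymp\eta_n\ell$.

**Case 2: the term $\eta_n$ for $R\ge s$.** Take $k=H^{-1}(h)$, so that $N\asymp k^d\le h$. Add $M=\lceil h/N\rceil$ screens, at $(z^*+iNs,y^*)$ for $0\le i<M$. Take $\ell=R+2+MNs\asymp R$. If the vehicle enters every screen within sup distance $k$ of $y^*$, it gains
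$$\gtrsim Mk^dq(k)/s\asymp Rq(k)/s^2.$$
Otherwise, by (2), it gains $\gtrsim k^2/R=Rq(k)/s^2$. In both situations the gain is $\gtrsim\eta_n\ell$, by (1).

**Case 3: the term $\varepsilon_n$.** Put $M=\lceil R/\ell_0\rceil$ and $\ell=R+2+M\ell_0$. Add $M$ consecutive blocks of width $2\ell$ around $y^*$. If the vehicle travels more than $2\ell$ during the round, it gains excess at least $\ell$. Otherwise Lemma 8 gives $\gtrsim\varepsilon_nM\ell_0\asymp\varepsilon_n\ell$.

Choose the construction with the larger bound. For large $D$, the total excess is $\gtrsim(\varepsilon_n+\eta_n)D$.

It remains to bound the shortest path in this world. With constants now depending on $n,s,R$, the world has $O(D)$ obstacles, and none meets the planes $z=0$ or $z=D$. For $y$ uniform in $Q_{\sqrt D}$, the line $\mathbb R\times\{y\}$ meets $O(\sqrt D)$ obstacles on average. Skirting the polygon through $x_0$, $(0,y)$, $(D,y)$ and $x_d$, for a suitable $y$, gives $d_{\mathcal F}=D+O(\sqrt D)$. The lower bound therefore holds for $E^{\rm c}$ too. ∎

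### Proof of Theorem 3

*Lower bound.* Theorem 1 gives $E^{\rm r}\gtrsim\varepsilon_n$. When $h>s^d$ we have $\xi_n\lesssim\varepsilon_n$, so assume $h\le s^d$. Following Yao [17], it suffices to give one random world on which every deterministic strategy has expected excess $\gtrsim\xi_nD$.

Suppose first that $h\ge1$. Take $k=h^{1/d}\le s$ and $\ell=R+2+Ns\asymp R$. Let $Y_j$ be independent and uniform in $[0,10s)^d$. In round $j$, place $k$-screens at $(j\ell+R+2,y^*)$ for all $y^*\in Y_j+10s\mathbb Z^d$ with $\|y^*\|_\infty\le3D$. Assumption 1 holds as in Lemma 8.

The vehicle's position at its first visit to $z=j\ell$ is independent of $Y_j$. With probability $(k/(10s))^d$, its lateral position is within sup distance $k/2$ of the shifted lattice. Call such a round *obstructed*. If the whole trajectory has length at most $2D$ and $D\ge s$, the corresponding screen is present. By Lemma 7 and (2), the vehicle then gains
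$$\gtrsim\min\big(k^dq(k)/s,\ k^2/R\big)=k^dq(k)/s$$
in each obstructed round. A longer trajectory has excess greater than $D$, which dominates the sum of these bounds. The expected excess is therefore
$$\gtrsim\frac DR\Big(\frac ks\Big)^d\frac{k^dq(k)}s=D\,s^{-n-1}k^dq(k)\asymp\xi_nD.$$

If $h<1$, use single unit balls in place of screens, and take $\ell=R+2+s$. With probability $\gtrsim s^{-d}$, the vehicle begins a round within lateral distance $1/2$ of the lattice. It then gains $\gtrsim1/R$. The same argument gives expected excess $\gtrsim D/(s^nR)$.

*Upper bound.* Lemma 1 with a random $y$ gives $E^{\rm r}\lesssim s^{-n}/\min(R,s)$. This suffices if $n=2$, or if $s$ or $h$ is bounded in terms of $n$. Assume now that both are large. In the two cases below, the vehicle executes curves through Lemma 2, and begins and ends as in Algorithm 1. An expected action of $\alpha$ per unit time then gives $E^{\rm r}\lesssim\alpha/s^2$.

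**Case 1: $n=3$.** Take $L_*=\min(h/3,s)$, and choose $Y$ uniformly in $Q_\kappa$. In every stage, apply Lemma 4 to the constant curve $\bar y=Y$. The resulting curves lie in $Q_{2\kappa}$ and concatenate. Their expected action per unit time is $\lesssim s^{-2}/\log^2L_*$. Hence $E^{\rm r}\lesssim\varepsilon_3+\xi_3$.

**Case 2: $n\ge4$.** Take $k=\min(\kappa,(h/3)^{1/d})$ and $L_*=\theta'k^d$, where $\theta'\le1$ is a small constant. Choose $Y$ uniformly in $Q_\kappa$, and use $Y+Q_k$ for the gates. Let $N_j$ count the obstacles of stage $j$ for which $\mathcal B(y_i,3)$ meets this cube. Then
$$N_j\le2\theta'k^d,\qquad\mathbb EN_j\lesssim L_*(k/s)^d.$$

Condition on $Y$. In this case, call two points linked if all the $\varphi$-terms of the affine curve joining them vanish, and define viability accordingly. As in Lemma 5, the fraction of unlinked pairs in stage $j$ is $\lesssim N_j/k^d$. So is the fraction of nonviable points in gate $j$.

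Let $B_j$ be the set of $v\in Y+Q_k$ that are not linked to themselves in stage $j$, or are not viable in gate $j+1$. Its relative measure satisfies
$$\beta_j\lesssim(N_j+N_{j+1})/k^d.$$
Choose $\theta'$ so that every $\beta_j$ and every nonviable fraction is at most $1/8$. The viable successors linked to any viable point then fill at least a quarter of the next gate.

Start at a uniformly chosen viable point. At gate $j$, *resample* with probability one if the current point lies in $B_j$, and with probability $8\beta_j$ otherwise. Resampling means moving affinely to a uniformly chosen linked viable successor. If the vehicle does not resample, it keeps $y$ constant, at zero action. The current point always remains viable.

We claim that its density, relative to the uniform probability on the gate, is at most $8$. This holds at gate $0$. If it holds at gate $j$, the probability of resampling is at most $16\beta_j$. The density at the next gate is then at most
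$$8(1-8\beta_j)+4\cdot16\beta_j=8.$$

Each resampling has action $\lesssim k^2/L_*\asymp k^{2-d}$. Averaging over $Y$ gives $\mathbb E\beta_j\lesssim L_*s^{-d}$. The expected action per unit time is thus $\lesssim s^{-d}k^{2-d}$, and
$$E^{\rm r}\lesssim s^{-n-1}k^{2-d}\asymp\varepsilon_n+\xi_n.\qquad∎$$
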